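# Lower Bounds for Variational Q-Exponential PDE Solvers and Their Exact Rate on Periodic Elliptic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Lan solve partial differential equations (PDEs) by sparse variational inference with a $q$-exponential process (Q-EP). They report that $q=1$ is much more accurate than the Gaussian process (GP) case $q=2$. We ask how much can be gained by lowering $q$. We study their objective for second-order semilinear equations in $d$ dimensions, with a Matérn kernel of smoothness $\nu>2$, a learned amplitude, a fixed nugget, and the linearization frozen within each epoch. There are $M$ inducing points and $N\le M^2$ collocation points, at least $2M$ of them quasi-uniform in the interior. For a nonzero $C^2$ solution and $q\le2$, every equilibrium of training has error at least of order $N^{-2/q}M^{-2(\nu-2)/d}$, measured jointly in values and derivatives. This holds wherever the inducing points are placed. For smooth periodic solutions, a second term $M^{-(2\nu+d-2)/d}$ is also unavoidable. For $q<2$ the sum is the exact rate on nondegenerate periodic elliptic problems, given quasi-uniform inducing points, suitable oversampling and a start near the solution. In that setting, with $N\asymp M$, the solver beats both GP collocation with the same kernel and the exact Q-EP posterior mean by a power of $N$. The gain in $H^2$ stops at $q=2d/(d+2)$, which is $q=1$ in the plane.

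**Keywords:** Probabilistic PDE Solvers, Sparse Variational Inference, Lower Bounds, Saturation, Implicit Regularization

## 1 Introduction

A numerical method for differential equations is judged largely by how its error decays with the computational budget. For probabilistic solvers this question is delicate. A prior is conditioned on the equation, the posterior is approximated, and hyperparameters are fitted to that approximation. Each step can change the order of convergence.

GP solvers select a function of small kernel norm that satisfies the equation at collocation points [5], and they have algebraic error bounds [2]. Yu and Lan [17] replace the GP by the Q-EP of [9]. They propagate a sparse variational distribution through the linearized equation and maximize an evidence lower bound (ELBO). In their planar Eikonal and Burgers' experiments, accuracy improves greatly between $q=2$ and $q=1$, and little or not at all below $q=1$. Their theorems concern Hellinger contraction of an exact posterior and involve neither the ELBO nor the inducing points.

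In this paper, we analyze the ELBO itself. Stationarity in the kernel amplitude forces the amplitude to be at least of order $N^{-2/q}$. The variance that the inducing points leave unexplained then biases the mean, in proportion to the variance rather than its square root. Lowering $q$ reduces this bias until the approximation error of the inducing space takes over. We prove both obstructions for arbitrary inducing points, the second for smooth periodic solutions. Under the hypotheses of Theorem 4.2 they give the exact rate.

**Connection to the literature** Our starting point is [17], whose objective extends that of Titsias [14]. Underfitting by the Gaussian version is documented in [3], and its mean is a Nyström ridge estimator [16]. The results of [4, 11] say when it is as accurate as the exact posterior. For noiseless GP interpolation of a function in the native space, the maximum likelihood amplitude has order $1/N$ [8]. Our amplitude bound is an analogue of this fact.

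The approximation tools are also established. We use Schaback's doubling argument [12, 7], band-limited proofs of inverse inequalities [10], and stability through oversampling [6]. Saturation of kernel approximation is studied in [13, 15]. What we add is the analysis of the Q-EP objective, including its dependence on the propagated covariance. To our knowledge, neither the resulting lower bound nor the threshold in $q$ was known. Under the assumptions of Section 2, our contributions are:

1. A lower bound at every equilibrium of training, for arbitrary inducing points, on boxes and on the torus.
2. The exact rate for every $q\in(0,2)$ on smooth nondegenerate periodic elliptic problems, with a local start, quasi-uniform inducing points and oversampling.
3. A polynomial separation, on those problems, from the variational GP, from GP collocation, and from the exact Q-EP posterior mean.

Section 2 describes the solver, and Section 3 studies its stationary points. Section 4 states the convergence theorems. Section 5 applies them to the equations of [17], and Section 6 discusses limitations. All proofs are in the appendices.

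## 2 The Variational Q-EP Solver

### 2.1 Equation and Kernel

Let $\Omega$ be an open box in $\mathbb R^d$ or a flat torus. Consider

$$\mathcal P(u):=\sum_{j=1}^d a_j\partial_j^2u+F(x,u,\nabla u)=f. \tag{1}$$

The $a_j$ are constants with $a_1\ne0$, the function $F$ is smooth on $\bar\Omega\times\mathbb R^{1+d}$, and $f$ is bounded. Dirichlet data are included by setting $\mathcal P(u)=u$ at the relevant boundary points. As in [17], $\tilde u=(u,\partial_1u,\dots,\partial_du,\partial_1^2u,\dots,\partial_d^2u)$ has $D=1+2d$ components.

A set of $n$ points is *quasi-uniform* if its separation and its fill distance in $\Omega$ are within a fixed factor of $n^{-1/d}$.

**Assumption 1.** The kernel $\mathcal C$ is stationary on $\mathbb R^d$ or on the torus. Its Fourier transform is comparable to $(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>2$. The collocation set $X$ has $N$ points, of which $N_d\ge N/2$ are interior and quasi-uniform. The inducing set $Z$ consists of any $M\le N_d/2$ distinct points.

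The reproducing kernel Hilbert space $\mathcal H$ is then $H^s$ with an equivalent norm, and it embeds in $C^2$. We write $\|\cdot\|_X$ for the root mean square over $X$, and $h=M^{-1/d}$.

Constants $c,C>0$ may depend on the equation, the solution, the kernel, $q$, the nugget $\delta$, and the fixed constants in the hypotheses. They never depend on $N$, $M$, $X$ or $Z$. All results are for sufficiently large $M$ and $N$.

### 2.2 Variational Objective

The prior kernel is $\tau\mathcal C$, with a learned amplitude $\tau>0$. Let $m=MD$, and let $V\subset\mathcal H$ be spanned by the representers of the $m$ functionals $v\mapsto\tilde v(Z)$. Let $\Pi$ be the orthogonal projection onto $V$, and put $\Pi^\perp=I-\Pi$. The variational parameters of [17] correspond to a mean $u\in V$ and a positive definite operator $B$ on $V$, extended by zero (Appendix A.1).

Given a linearization point $u_0$, put $L_0=\mathcal P'(u_0)$ and $Av=(L_0v)(X)\in\mathbb R^N$. The residual and the propagated scale matrices are

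$$e=\big(\mathcal P(u_0)+L_0(u-u_0)-f\big)(X),\quad R=A\Pi^\perp A^*,\quad G=ABA^*+\tau R,\quad \Gamma=G+\delta I.$$

Here $\delta>0$ is fixed. Set $p=q/2$ and $\psi_n(r)=n(1-p)\log r+r^p$. Maximizing the ELBO of [17] means minimizing

$$J(u,B,\tau)=\log\det(I+G/\delta)+\psi_N(r_1)-\log\det(B/\tau)+\psi_m(r_2), \tag{2}$$

$$r_1=e^\top\Gamma^{-1}e+\operatorname{tr}(\Gamma^{-1}G),\qquad r_2=\big(\|u\|_{\mathcal H}^2+\operatorname{tr}B\big)/\tau .$$

**Remark 1.** In [17, eq. (9)] the first quadratic form is printed with the unpropagated mean and scale matrix, whose dimensions do not match $\Gamma$. We use the propagated quantities, as their equation (5) and Appendix A.1 require. We take (2) as the definition of the solver and do not use that it bounds the evidence.

Following the first option in [17, Section 3.1], $u_0$ is the mean from the previous epoch. It is held fixed when $J$ is differentiated.

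**Definition 1.** An *equilibrium* is a stationary point $(u,B,\tau)$ of $J$ with $u=u_0$.

For a linear equation, $J$ does not depend on $u_0$, so every stationary point is an equilibrium.

## 3 Stationary Points of the Objective

The following inequalities hold at all stationary points, including local optima and saddle points.

**Proposition 3.1.** *Let Assumption 1 hold and $0<q\le2$. At a stationary point of $J$, put $t=\operatorname{tr}(\Gamma^{-1}G)$ and $\alpha=\psi_N'(r_1)$. Then $\alpha t\le N$, and*

$$\tau\ge cN^{-2/q}\|u\|_{\mathcal H}^2, \tag{3}$$

$$\|e\|_X\big(\|e\|_X+\|Au\|_X\big)\ \ge\ \frac{\delta t}{\alpha N}+\frac{\delta^2}{N}\operatorname{tr}(\Gamma^{-2}G), \tag{4}$$

*where $c$ depends only on $q$ and $d$.*

*Proof.* See Appendix B. □

When $G\preceq\delta I$, the last term of (4) is comparable to the average propagated variance $N^{-1}\operatorname{tr}G$. No choice of $Z$ makes $N^{-1}\operatorname{tr}R$ smaller than order $M^{-2(\nu-2)/d}$. This leads to the two rates

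$$\lambda_q:=N^{-2/q}M^{-2(\nu-2)/d},\qquad \varepsilon_q:=\lambda_q+M^{-(2s-2)/d}. \tag{5}$$

**Proposition 3.2.** *Let Assumption 1 hold and $0<q\le2$. Suppose $|u_0|+|\nabla u_0|\le K$ on $X$. Every stationary point with $\|u\|_\infty\ge1/K$ satisfies*

$$\|e\|_X\ge c\min\{\lambda_q,\ \delta M^2/N^2\}, \tag{6}$$

*with $c$ independent of $\delta$. If $q=2$ and $\delta$ is fixed, it also satisfies $\|e\|_X\ge cN^{-(2s-4)/(2s-4+d)}$.*

*Proof.* See Appendix B. □

## 4 Convergence Theorems

Let $u^\dagger$ solve (1). We measure the error on and off the collocation set by

$$\mathcal E(u)=\|\tilde u-\tilde u^\dagger\|_X+\|u-u^\dagger\|_{H^2}.$$

**Theorem 4.1 (Lower Bound).** *Let Assumption 1 hold with $N\le M^2$ and $0<q\le2$. Let $u^\dagger\in C^2(\bar\Omega)$ be nonzero. For every inducing set $Z$, every equilibrium satisfies the following.*

1. $\|\tilde u-\tilde u^\dagger\|_X\ge c\lambda_q$.
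2. *If $q=2$, then $\|\tilde u-\tilde u^\dagger\|_X\ge cN^{-(2s-4)/(2s-4+d)}$.*
3. *If $\Omega$ is a torus and $u^\dagger\in C^\infty$, then $\mathcal E(u)\ge c\varepsilon_q$.*

*Proof.* See Appendix B. □

These bounds hold for each individual solution. The inducing points may be learned, or even chosen with knowledge of $u^\dagger$. We next show that the third bound is attained.

**Assumption 2.** $\Omega$ is a torus, and the $a_j$ are all positive or all negative. The solution $u^\dagger$ is smooth and nonzero, and $\mathcal P'(u^\dagger)$ is injective.

**Theorem 4.2 (Exact Rate).** *Let Assumptions 1 and 2 hold, $0<q<2$, and let $Z$ be quasi-uniform. There are $\epsilon_0,C_0,C_1>0$ with the following property. Suppose*

$$C_0M\le N\le\min\{M^2,M^{1+2/d}\},\qquad \|u_0-u^\dagger\|_{H^s}\le\epsilon_0 .$$

*For $n\ge1$, let $u_n$ be the mean of any global minimizer of $J$ linearized at $u_{n-1}$. These minimizers exist, and for all $n\ge C\log N$,*

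$$c\,\varepsilon_q\le\|u_n-u^\dagger\|_{H^2}\le\mathcal E(u_n)\le C\varepsilon_q. \tag{7}$$

*If in addition $\lambda_q\ge C_1M^{-(2s-2)/d}$, then at those epochs*

$$\|u_n-u^\dagger\|_{L^1}\asymp\|e\|_X\asymp N^{-1}\operatorname{tr}G\asymp\lambda_q. \tag{8}$$

*For a linear equation, these conclusions hold for every global minimizer, with no condition on the start.*

*Proof.* See Appendix B. □

The set $Z$ may change between epochs. In particular, it may be optimized within any family of quasi-uniform sets. The next result bounds the solvers that make no sparse approximation.

**Theorem 4.3 (Solvers without Inducing Points).** *Let Assumptions 1 and 2 hold.*

1. *Let $u$ minimize $\|u\|_{\mathcal H}$ subject to $\mathcal P(u)=f$ on $X$, or minimize $\|u\|_{\mathcal H}^2+\gamma\|\mathcal P(u)-f\|_X^2$ for any $\gamma>0$. These are the GP collocation solvers of [5]. Then $\|u-u^\dagger\|_{L^1}\ge cN^{-(2s-4)/d}$, uniformly in $\gamma$.*
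2. *Suppose $|u_0|+|\nabla u_0|\le K$ on $X$. Give $\tilde v(X)$ a centered $q$-exponential prior with kernel $\tau\mathcal C$, and take any likelihood depending only on $Av$. If the posterior mean exists, its kriging extension $u$ satisfies $\|u-u^\dagger\|_{H^2}\ge cN^{-(2s-4)/d}$, uniformly in $q,\tau>0$.*

*Proof.* See Appendix B. □

Substituting $N\asymp M$ in (5) gives the comparison.

**Corollary 4.4.** *In the setting of Theorem 4.2 with $N\asymp M$,*

$$\mathcal E(u_n)\asymp N^{-2(s-2+\Delta_q)/d},\qquad \Delta_q=\min\Big\{\frac dq-\frac d2,\ 1\Big\}.$$

*No equilibrium with the same $q$ has an error $\mathcal E$ of smaller order, for any inducing points. The solvers of Theorem 4.3 are worse by a factor of at least $cN^{2\Delta_q/d}$. The exponent stops improving at $q=2d/(d+2)$.*

**Remark 2.** For linear equations, the doubling argument [12, 7] shows that exact GP collocation attains the order in Theorem 4.3. Lowering $q$ therefore gives the exponent that GP collocation would have with $\nu$ replaced by $\nu+\Delta_q$. In this setting, the whole gain is worth one derivative of kernel smoothness.

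**Remark 3.** The covariance of an $N$-dimensional $q$-exponential vector is asymptotically $N^{2/q-1}$ times its scale matrix [9, Proposition 3.1]. The traces in (2) use scale matrices. If $R$ is multiplied by this factor, the proof of Proposition 3.2 gives (6) with $\lambda_2$ in place of $\lambda_q$. For $N\asymp M$ that is the order in Theorem 4.3. The advantage over GP collocation thus depends on the normalization of the variational objective.

## 5 Examples

We take $d=2$ and $\nu=5/2$, as in [17], and let $N\asymp M$.

### 5.1 Eikonal and Burgers' Equations

The regularized Eikonal equation and the viscous Burgers' equation both have the form (1) on a box. For the latter, time is the second coordinate and $a_2=0$. The design in [17] has $N_d=576$, $N=676$ and $M=256$, which meets the ratio conditions of Assumption 1.

Proposition 3.2 applies as such a design is refined, and it needs no regularity of the solution at corners. Equilibria that remain bounded in $C^1$ and do not collapse to zero have residual at least $cN^{-1/2-2/q}$. For $q=2$ their residual is at least $cN^{-3/5}$.

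### 5.2 Nonlinear Elliptic Equation

Consider $-\Delta u+u^3=f$ on a torus, with any smooth nonzero solution. The solution in [17, Appendix C.3] is an example with period 2. The operator $-\Delta+3(u^\dagger)^2$ is injective, so Assumption 2 holds.

*Table 1: Errors for the periodic problem, under the hypotheses of the cited theorems.*

| Solver | $\mathcal E(u)$ | Theorem |
|---|---|---|
| Variational GP, any inducing points | $\gtrsim N^{-3/5}$ | 4.1 |
| GP collocation, or exact linearized Q-EP posterior mean | $\gtrsim N^{-3/2}$ | 4.3 |
| Variational Q-EP, $1\le q<2$ | $\asymp N^{-1/2-2/q}$ | 4.2 |
| Variational Q-EP, $0<q\le1$ | $\asymp N^{-5/2}$ | 4.2 |

For $1<q<2$, relation (8) also describes the reported uncertainty. The propagated scale $(N^{-1}\operatorname{tr}G)^{1/2}$ exceeds the residual by a factor of order $\lambda_q^{-1/2}$.

## 6 Conclusion

The Q-EP objective imposes a bias that no placement of inducing points removes. On the periodic problems of Theorem 4.2, lowering $q$ reduces this bias polynomially until the inducing space saturates. The advantage appears for smooth solutions, and the exact posterior mean does not share it.

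The matching upper bound needs periodicity, oversampling and exact minimization in each epoch. The threshold $q=1$ therefore agrees with the Eikonal and Burgers' experiments of [17] but is not proved for them. Below the threshold we determine the $H^2$ error, and weaker norms may continue to improve. For nonlinear equations we do not prove that the iterates converge to an equilibrium. We also do not treat differentiation through the linearization point, or inverse problems.

## References

[1] R. Arcangéli, M. C. López de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.*, 107, 2007.

[2] P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. arXiv:2305.04962.

[3] M. Bauer, M. van der Wilk and C. E. Rasmussen. Understanding probabilistic sparse Gaussian process approximations. *NeurIPS*, 2016.

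[4] D. R. Burt, C. E. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21, 2020.

[5] Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. *J. Comput. Phys.*, 447, 2021.

[6] K. C. Cheung, L. Ling and R. Schaback. $H^2$-convergence of least-squares kernel collocation methods. *SIAM J. Numer. Anal.*, 56, 2018.

[7] T. Karvonen, G. Santin and T. Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435.

[8] T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.*, 8, 2020.

[9] S. Li, M. O'Connor and S. Lan. Bayesian learning via Q-exponential process. *NeurIPS*, 2023.

[10] F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24, 2006.

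[11] D. Nieman, B. Szabó and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. *JMLR*, 23, 2022.

[12] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*, 68, 1999.

[13] R. Schaback and H. Wendland. Inverse and saturation theorems for radial basis function interpolation. *Math. Comp.*, 71, 2002.

[14] M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

[15] T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.

[16] V. Wild, M. Kanagawa and D. Sejdinovic. Connections and equivalences between the Nyström method and sparse variational Gaussian processes. arXiv:2106.01121.

[17] G. Yu and S. Lan. Solving and learning partial differential equations with variational Q-exponential processes. *NeurIPS*, 2025.

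# Technical Appendices

## A Calculations

### A.1 Variational Objective

The map $Ev=\tilde v(Z)$ from $\mathcal H$ to $\mathbb R^m$ is onto. Put $\mathbf K=EE^*$ and $U=E^*\mathbf K^{-1}$, so that $U^*U=\mathbf K^{-1}$ and $U\mathbf KU^*=\Pi$. For the parameters $(\boldsymbol\mu,\boldsymbol\Sigma)$ of [17], set $u=U\boldsymbol\mu$ and $B=U\boldsymbol\Sigma U^*$. With determinants taken on $V$,

$$\|u\|_{\mathcal H}^2=\boldsymbol\mu^\top\mathbf K^{-1}\boldsymbol\mu,\qquad \operatorname{tr}B=\operatorname{tr}(\boldsymbol\Sigma\mathbf K^{-1}),\qquad \det(B/\tau)=\frac{\det\boldsymbol\Sigma}{\det(\tau\mathbf K)}.$$

Let $E_Xv=\tilde v(X)$. The mean and scale matrix in [17, eq. (8)] are $E_Xu$ and $E_X(B+\tau\Pi^\perp)E_X^*$. Propagating them gives $e$ and $G$. Their ELBO is

$$\mathcal L^*=-\tfrac12\big[\log\det\Gamma+\psi_N(r_1)-\log\det\boldsymbol\Sigma+\log\det(\tau\mathbf K)+\psi_m(r_2)\big].$$

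Hence $J=-2\mathcal L^*-N\log\delta$.

### A.2 First-Order Conditions

Some interior collocation point is not in $Z$, so $R\ne0$. Thus $r_1>0$ and $J$ is smooth. Define

$$\alpha=\psi_N'(r_1),\quad \beta=\psi_m'(r_2)/\tau,\quad \Lambda_+=\Gamma^{-1}+\alpha\delta\Gamma^{-2},\quad \Lambda=\Lambda_+-\alpha\Gamma^{-1}ee^\top\Gamma^{-1}.$$

Both $\alpha$ and $\beta$ are positive. Since $\operatorname{tr}(\Gamma^{-1}G)=N-\delta\operatorname{tr}\Gamma^{-1}$, the first two terms of (2) have differential $2\alpha e^\top\Gamma^{-1}de+\operatorname{tr}(\Lambda\,dG)$. Stationarity in $u$, $B$ and $\tau$ therefore reads

$$\alpha e^\top\Gamma^{-1}Av+\beta\langle u,v\rangle_{\mathcal H}=0\quad\text{for all }v\in V, \tag{9}$$

$$B^{-1}=\Pi A^*\Lambda A\Pi+\beta I\quad\text{on }V, \tag{10}$$

$$m+\tau\operatorname{tr}(\Lambda R)=\beta\tau r_2=m(1-p)+pr_2^p. \tag{11}$$

Multiply (10) by $B$ and take traces. Then use $\tau r_2=\|u\|_{\mathcal H}^2+\operatorname{tr}B$ in (11). This gives

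$$\operatorname{tr}(\Lambda ABA^*)=m-\beta\operatorname{tr}B\le m,\qquad \beta\|u\|_{\mathcal H}^2=\operatorname{tr}(\Lambda G). \tag{12}$$

## B Proofs

**Notation.** We write $\|\cdot\|_r$ for the $H^r$ norm and $\sigma_j$ for the $j$th largest eigenvalue. Suppose functions $\phi_j$ have disjoint supports of diameter $O(\ell)$, with $\ell\le1$, and satisfy $|\partial^k\phi_j|\le C_k\theta_j\ell^{-|k|}$ for all multi-indices $k$. Direct integration for integer $r$, followed by interpolation, gives

$$\Big\|\sum_j\phi_j\Big\|_r^2\le C_r\,\ell^{d-2r}\sum_j\theta_j^2\qquad(r\ge0). \tag{13}$$

On the torus, Fourier series give

$$|\langle v,w\rangle_{\mathcal H}|\le C\|v\|_r\|w\|_{2s-r},\qquad \langle u^\dagger,w\rangle_{\mathcal H}=\int g^\dagger w. \tag{14}$$

Here $g^\dagger$ is smooth and nonzero whenever $u^\dagger$ is.

***Proof of Proposition 3.1.*** We have $0<t\le\min\{r_1,N\}$, and $\psi_N'$ is nonincreasing. Hence $\alpha t\le N(1-p)+pt^p\le N$. Since $\Lambda\preceq\Lambda_+\preceq(1+\alpha)\Gamma^{-1}$ and $\tau R\preceq G$,

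$$\max\{\tau\operatorname{tr}(\Lambda R),\ \operatorname{tr}(\Lambda G)\}\le\operatorname{tr}(\Lambda_+G)\le(1+\alpha)t\le2N. \tag{15}$$

By (11), $r_2^p\le m+2N/p\le CN$. Together with $\tau\ge\|u\|_{\mathcal H}^2/r_2$, this proves (3).

Next take $v=u$ in (9) and use (12). We obtain

$$\frac t\alpha+\delta\operatorname{tr}(\Gamma^{-2}G)=e^\top\Gamma^{-1}G\Gamma^{-1}e-e^\top\Gamma^{-1}Au\le\frac{|e|^2+|e|\,|Au|}{\delta}.$$

Multiplying by $\delta/N$ gives (4). □

The next lemma supplies directions that the equation observes and the inducing points can miss.

**Lemma B.1.** *Suppose $|u_0|+|\nabla u_0|\le K$ on $X$. For every sufficiently large $n\le N_d$ there are nonzero smooth functions $b_1,\dots,b_n$ with disjoint supports such that, on their span,*

$$|Aw|^2\ge\gamma_n\|w\|_{\mathcal H}^2,\qquad \gamma_n=cNn^{-(2s-4)/d}.$$

*Consequently $\sigma_n(AA^*)\ge\gamma_n$, and $\sigma_M(R)\ge\gamma_{2M}$ for every $Z$.*

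*Proof.* Let $\ell=c'n^{-1/d}$ with $c'$ small. By separation, a ball of radius $4\ell$ about an interior collocation point contains at most $N_d/n$ such points. Greedy selection therefore gives interior collocation points $y_1,\dots,y_n$ at mutual distances above $4\ell$. Each ball of radius $\ell$ about $y_j$ contains at least $cN/n$ interior collocation points. This follows from the fill distance bound, or from the center alone when $N/n$ is bounded.

Choose a smooth $b$ supported in $\{|x|<2\}$ and equal to $x_1^2/(2a_1)$ on $\{|x|\le1\}$. Put $b_j(x)=\ell^2b((x-y_j)/\ell)$. At interior collocation points within $\ell$ of $y_j$, we have $L_0b_j=1+O(\ell)\ge1/2$.

For $w=\sum_j\theta_jb_j$, this gives $|Aw|^2\ge c(N/n)|\theta|^2$. By (13), $\|w\|_{\mathcal H}^2\le C\ell^{d+4-2s}|\theta|^2$. The first claim follows.

When $n=2M$, at least $M$ of the supports avoid $Z$, and the corresponding $b_j$ lie in $V^\perp$. The min–max principle gives both eigenvalue bounds. □

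***Proof of Proposition 3.2.*** We may assume $\|e\|_X\le1$. The vector $Au-e$ involves only $f$ and the values and first derivatives of $u_0$, so its entries are bounded. The left side of (4) is therefore at most $C\|e\|_X$.

Also $\|u\|_{\mathcal H}\ge c$, so (3) gives $\tau\ge cN^{-2/q}$. By Lemma B.1,

$$\sigma_M(G)\ge\tau\gamma_{2M}\ge c\lambda_qN/M. \tag{16}$$

If at least half of $\sigma_1(G),\dots,\sigma_M(G)$ exceed $\delta$, then $t\ge M/4$. The first term on the right of (4) is then at least $\delta t^2/N^2\ge\delta M^2/(16N^2)$. Otherwise at least half of them are at most $\delta$, and the second term is at least $M\sigma_M(G)/(8N)\ge c\lambda_q$. This proves (6).

Now let $q=2$. Then $\alpha=1$, $\beta=1/\tau$ and $\Lambda\preceq2\Gamma^{-1}\preceq(2/\delta)I$. Equation (12) gives $\tau\ge c/t$. With $Q=A\Pi A^*$, equation (10) gives

$$G\succeq\tau Q(I+2\tau Q/\delta)^{-1}+\tau R.$$

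Let $k=\lceil N^{d/(2s-4+d)}\rceil$, so that $\gamma_{2k}\ge ck$. Since $Q+R=AA^*$, Weyl's inequality shows that $\sigma_k(Q)$ or $\sigma_k(R)$ is at least $\gamma_{2k}/2$. In either case $\sigma_k(G)\ge\frac14\min\{\tau\gamma_{2k},\delta\}$.

Thus $t\ge ck\min\{k/t,1\}$, which implies $t\ge ck$. Finally, (4) gives $\|e\|_X\ge ct/N\ge ck/N$. □

**Lemma B.2 (Saturation).** *On the torus, let $u^\dagger$ be smooth and nonzero. For every $Z$ and every $u\in V$, we have $\|u-u^\dagger\|_2\ge ch^{2s-2}$.*

*Proof.* Choose a cube on which $g^\dagger$ has one sign and is bounded away from zero. Place in it $2M$ disjoint nonnegative bumps of height one and width $ch$. Let $\phi$ be the sum of $M$ of them whose supports avoid $Z$. Then $\phi\in V^\perp$, so (13) and (14) give

$$c\le\Big|\int g^\dagger\phi\Big|=|\langle u^\dagger-u,\phi\rangle_{\mathcal H}|\le C\|u-u^\dagger\|_2\,h^{2-2s}.\qquad\square$$

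***Proof of Theorem 4.1.*** The rates in parts 1 and 2 are at most $N^{-1/2}$, because $q\le 2$ and $2s-4>d$. For these parts we may thus assume $\|\tilde u-\tilde u^\dagger\|_X\le N^{-1/2}$. Then $|\tilde u-\tilde u^\dagger|\le1$ on $X$, and $\|u\|_\infty\ge\|u^\dagger\|_X-N^{-1/2}\ge c$.

Proposition 3.2 now applies with $u_0=u$. Moreover,

$$\|e\|_X=\|\mathcal P(u)-\mathcal P(u^\dagger)\|_X\le C\|\tilde u-\tilde u^\dagger\|_X .$$

Since $M^2/N^2\ge1/N\ge\lambda_q$, parts 1 and 2 follow. Part 1 and Lemma B.2 give part 3. □

For the upper bound we use two standard sampling inequalities. Let $Y$ be a quasi-uniform set of $n$ points on the torus, with $n$ large, and let $r>d/2$. With $\|\cdot\|_Y$ the root mean square over $Y$,

$$\|w\|_Y\le C\big(\|w\|_0+n^{-r/d}\|w\|_r\big),\qquad \|w\|_0\le C\big(\|w\|_Y+n^{-r/d}\|w\|_r\big). \tag{17}$$

The first is the Sobolev embedding, rescaled and summed over disjoint balls. The second is [1, Theorem 4.1], applied on a fundamental domain.

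Put $\|w\|_*=\|w\|_2+h^{s-2}\|w\|_s$. The first inequality, with $r=s-2$, gives $\|\tilde w\|_X\le C\|w\|_*$.

**Lemma B.3.** *Let $Z$ be quasi-uniform on the torus.*

1. *If $w\in V^\perp$, then $\|w\|_{C^2}\le Ch^{\nu-2}\|w\|_s$.*
2. *If $s\le r\le2s$, then $\|\Pi^\perp\phi\|_*\le Ch^{r-2}\|\phi\|_r$.*
3. *If $v\in V$, then $\|v\|_*\le C\|v\|_2$.*

*Proof.* A function $w\in V^\perp$ vanishes on $Z$. By (17) and interpolation, $\|w\|_r\le Ch^{s-r}\|w\|_s$ for $0\le r\le s$. Splitting its Fourier series at frequency $1/h$ gives

$$\|w\|_{C^2}\le Ch^{-2-d/2}\big(\|w\|_0+h^s\|w\|_s\big),$$

which proves part 1.

For $w=\Pi^\perp\phi$, (14) gives

$$\|w\|_{\mathcal H}^2=\langle\phi,w\rangle_{\mathcal H}\le C\|\phi\|_r\|w\|_{2s-r}\le Ch^{r-s}\|\phi\|_r\|w\|_s .$$

Since $\|w\|_*\le Ch^{s-2}\|w\|_s$, part 2 follows.

For part 3, let $v_h$ be the Fourier truncation of $v$ at frequency $1/h$, and put $w=v-v_h$. Then $\|v_h\|_{2s-2}\le Ch^{2-s}\|v\|_s$, and $\|w\|_r\le Ch^{s-r}\|v\|_s$ for $0\le r\le s$. For $z_j\in Z$ set $\theta_j=\sum_{|k|\le2}h^{|k|}|\partial^kw(z_j)|$. Applying (17) to each $\partial^kw$, with $r=s-|k|$, gives $h^d\sum_j\theta_j^2\le Ch^{2s}\|v\|_s^2$.

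Let $\phi_j$ be the quadratic Taylor polynomial of $w$ at $z_j$, multiplied by a cutoff of width $ch$ that equals one near $z_j$. Put $\phi=v_h+\sum_j\phi_j$. Then $v-\phi\in V^\perp$, and (13) gives $\|\phi\|_{2s-2}\le Ch^{2-s}\|v\|_s$. Therefore

$$\|v\|_{\mathcal H}^2=\langle v,\phi\rangle_{\mathcal H}\le Ch^{2-s}\|v\|_2\|v\|_s.\qquad\square$$

***Proof of Theorem 4.2.*** We first analyze one epoch, with $w_0=u_0-u^\dagger$ and $\|w_0\|_s\le\epsilon_0$. The constants below do not grow when $\epsilon_0$ is decreased or $C_0$ is increased.

*Step 1: the linearized problem.* The operator $\mathcal P'(u^\dagger)$ is elliptic, injective and of index zero. It is therefore an isomorphism $H^{r+2}\to H^r$.

Since $s-1>d/2$, the space $H^{s-1}$ is an algebra, is stable under smooth composition, and multiplies $H^r$ for $0\le r\le s-1$. The coefficients of $L_0-\mathcal P'(u^\dagger)$ have $H^{s-1}$ norm $O(\epsilon_0)$. For small $\epsilon_0$, the operator $L_0$ is thus also an isomorphism for these $r$, with uniform bounds.

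The remainder $\rho=\mathcal P(u^\dagger)-\mathcal P(u_0)+L_0w_0$ is quadratic in $(w_0,\nabla w_0)$. By Taylor's formula, $\|\rho\|_{s-1}\le C\|w_0\|_s^2$ and $\|\rho\|_0\le C\|w_0\|_s\|w_0\|_2$. Put $\zeta=L_0^{-1}\rho$ and $u^\sharp=u^\dagger+\zeta$. Then

$$e=A(u-u^\sharp),\qquad \|\zeta\|_{s+1}\le C\|w_0\|_s^2,\qquad \|\zeta\|_*\le C\|w_0\|_s\|w_0\|_*. \tag{18}$$

For $v\in V$, (17) and Lemma B.3 give

$$\|v\|_2\le C\|L_0v\|_0\le C\|Av\|_X+C(M/N)^{(s-2)/d}\|v\|_2.$$

For large $C_0$ the last term is absorbed, so $\|v\|_*\le C\|Av\|_X$.

Let $v^*=\Pi u^\sharp$ and $\eta=\|u^\sharp-v^*\|_*$. Lemma B.3 and the preceding bound give, for every $u\in V$,

$$\eta\le C\big(h^{2s-2}+h^{s-1}\|w_0\|_s^2\big),\qquad \|u-u^\sharp\|_*\le C\big(\|e\|_X+\eta\big). \tag{19}$$

Finally, $R_{ii}$ is the squared norm of $w\mapsto(Aw)_i$ on $V^\perp$. Hence $T:=N^{-1}\operatorname{tr}R\le Ch^{2\nu-4}$, by part 1 of Lemma B.3.

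*Step 2: minimizers exist and have $r_1\le1/4$.* The arithmetic–geometric mean inequality gives

$$-\log\det(B/\tau)+\psi_m(r_2)\ge m\log m-mp\log r_2+r_2^p\ge m. \tag{20}$$

Thus $J\ge-N\log4$ whenever $r_1\ge1/4$.

Consider the competitor $u=v^*$, $\tau=N^{-1/p}$, $B=\tau I$. It has $\operatorname{tr}G\le CN^{1-1/p}$ and $r_2\le CN^{1/p}$. Since $N\le M^{1+2/d}$, it also has $|e|^2\le CNh^{2s-2}\le Ch^{2\nu-4}$. Hence $r_1\le CN^{-c_1}$, where

$$c_1=\min\{1/p-1,\ (2\nu-4)/(d+2)\}>0.$$

Its value $J_*$ satisfies

$$J_*\le CN-(1-p)(c_1N-m/p)\log N<-N\log4$$

for large $C_0$ and $N$. So $r_1\le1/4$ on $\{J\le J_*\}$. On this set,

$$G\preceq\tfrac\delta3I,\qquad |e|^2\le\tfrac\delta3,\qquad \|u\|_{\mathcal H}\ge c. \tag{21}$$

The last bound follows from (18), (19) and $u^\dagger\ne0$.

For existence, we allow constants in this paragraph to depend on $N$. By (21), $\tau$ is bounded above on the sublevel set, $\tau\ge c/r_2$, and $r_1\ge c\tau\ge c/r_2$. With (20), this gives $J\ge r_2^p-(N(1-p)+mp)\log r_2-C$. Therefore $r_2$ and $\tau$ stay in compact subsets of $(0,\infty)$. It follows that $\|u\|_{\mathcal H}$, $\operatorname{tr}B$ and $-\log\det B$ are bounded above. The sublevel set is compact, so a minimizer exists.

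*Step 3: the implicit ridge parameter.* At a minimizer, put

$$\kappa=\delta/\alpha,\qquad \lambda=\beta\kappa/N,\qquad \langle x,y\rangle_\Gamma=\frac\delta N\,x^\top\Gamma^{-1}y.$$

By (21), $\frac34\|x\|_X^2\le\|x\|_\Gamma^2\le\|x\|_X^2$. Equation (9) becomes

$$\langle e,Av\rangle_\Gamma+\lambda\langle u,v\rangle_{\mathcal H}=0\quad\text{for all }v\in V. \tag{22}$$

We claim that

$$\lambda\le C\big(\lambda_q+\|e\|_X^2\big). \tag{23}$$

By (21), $\Lambda\succeq\alpha\Gamma^{-1}(\delta I-ee^\top)\Gamma^{-1}\succeq\frac3{8\kappa}I$. So (12) gives $\operatorname{tr}(ABA^*)\le3\kappa m$. Since $\alpha\ge N(1-p)/r_1$,

$$\kappa\le\frac{|e|^2+\operatorname{tr}G}{N(1-p)}\le C\Big(\|e\|_X^2+\tau T+\frac mN\kappa\Big).$$

For large $C_0$, this gives $\kappa\le C(\|e\|_X^2+\tau T)$. There are two cases.

- If $\tau T\le\|e\|_X^2$, we use $\beta\le CN$, which follows from (12), (15) and (21). Then $\lambda\le C\kappa\le C\|e\|_X^2$.
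- Otherwise $\kappa\le C\tau T$, so $\tau\operatorname{tr}(\Lambda R)\ge3N\tau T/(8\kappa)\ge cN$. By (11) and (15), $r_2\ge cN^{1/p}$ and $\beta\tau\le CN/r_2$. Then $\lambda\le CTN^{-1/p}\le C\lambda_q$.

This proves (23).

*Step 4: the upper bound.* Take $v=u-v^*$ in (22). By (14) and Step 1,

$$\langle u,v\rangle_{\mathcal H}=\|v\|_{\mathcal H}^2+\langle\zeta,v\rangle_{\mathcal H}+\int g^\dagger v\ \ge\ -\tfrac14\|\zeta\|_{\mathcal H}^2-C\|Av\|_X .$$

Since $\|e-Av\|_X\le C\eta$, we get $\|Av\|_X^2\le C(\eta+\lambda)\|Av\|_X+C\lambda\|\zeta\|_s^2$. Therefore

$$\|e\|_X\le C\big(\eta+\lambda+\sqrt\lambda\,\|\zeta\|_s\big).$$

Insert (23). The terms $\|e\|_X^2$ and $\|e\|_X\|\zeta\|_s$ can be absorbed, by (21) and (18). As $\sqrt{\lambda_q}\le h^{s-2}$, we obtain

$$\|e\|_X\le C\big(\varepsilon_q+h^{s-2}\|w_0\|_s^2\big). \tag{24}$$

With $w=u-u^\dagger$, (18) and (19) now give

$$\|w\|_s\le C\big(h^{2-s}\varepsilon_q+\|w_0\|_s^2\big),\qquad \|w\|_*\le C\big(\varepsilon_q+\|w_0\|_s\|w_0\|_*\big).$$

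Choose $C\epsilon_0\le1/2$. Since $h^{2-s}\varepsilon_q\le2h^{s-2}\to0$, the first inequality keeps every iterate in the $\epsilon_0$-ball. The second then gives

$$\|u_n-u^\dagger\|_*\le2C\varepsilon_q+2^{-n}\|u_0-u^\dagger\|_*.$$

This proves the upper bound in (7) for $n\ge C\log N$.

*Step 5: the lower bounds.* Consider any later epoch, and keep the one-epoch notation. Now $\|w_0\|_*\le C\varepsilon_q$ and $\|w_0\|_s\le Ch^{s-2}$. Hence $\|\zeta\|_*\le Ch^{s-2}\varepsilon_q$ by (18), and $\|e\|_X\le C\varepsilon_q$ by (24).

Suppose $\lambda_q\ge C_1h^{2s-2}$ with $C_1\ge1$. Then $\varepsilon_q\le2\lambda_q$, and $\lambda\le C\lambda_q$ by (23). Proposition 3.2 and $N\le M^2$ give $\|e\|_X\ge c\lambda_q$.

By (22), $u$ minimizes $\|A(v-u^\sharp)\|_\Gamma^2+\lambda\|v\|_{\mathcal H}^2$ over $v\in V$, with $\Gamma$ and $\lambda$ held fixed. The competitor $\Pi u^\dagger$ has norm at most $\|u^\dagger\|_{\mathcal H}$. Its residual is at most

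$$C\big(h^{2s-2}+\|\zeta\|_*\big)\le C\big(C_1^{-1}+h^{s-2}\big)\lambda_q.$$

For large $C_1$ and $M$, comparing the two values gives

$$c\lambda_q^2\le\lambda\big(\|u^\dagger\|_{\mathcal H}^2-\|u\|_{\mathcal H}^2\big)\le2\lambda\langle u^\dagger,u^\dagger-u\rangle_{\mathcal H}\le C\lambda_q\|w\|_{L^1}.$$

So $\|w\|_{L^1}\ge c\lambda_q$. Moreover, $N^{-1}\operatorname{tr}G\ge c\lambda_q$ by (16), and $N^{-1}\operatorname{tr}G\le C\|e\|_X$ by (4) and (21). This proves (8), and the lower bound in (7) in this case. If $\lambda_q<C_1h^{2s-2}$, that lower bound follows from Lemma B.2.

For a linear equation, $J$ is independent of $u_0$. We may then start at $u^\dagger$ and use the same minimizer in every epoch. □

***Proof of Theorem 4.3.*** We first show that each solver lies in the range of $A^*$.

In part 1, comparison with $u^\dagger$ gives $\|u\|_{\mathcal H}\le\|u^\dagger\|_{\mathcal H}$. We take $u_0=u$, which is therefore bounded in $C^1$. In both parts, apply the construction of Lemma B.1 with $n=N$, so that $\ell\asymp N^{-1/d}$ and the centers are all of $X$. Each $b_i$ vanishes with its gradient at its center, so $Ab_i$ is the $i$th unit vector. In particular $A$ is onto. The first-order condition for either problem in part 1 then gives $u\in\operatorname{ran}A^*$.

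In part 2, write $A=\mathbf PE_X$, $\mathbf C=E_XE_X^*$ and $\mathbf v=\tilde v(X)$. The prior is centered and elliptical, so

$$\mathbb E[\mathbf v\mid\mathbf P\mathbf v]=\mathbf C\mathbf P^\top(\mathbf P\mathbf C\mathbf P^\top)^{-1}\mathbf P\mathbf v.$$

The likelihood depends only on $\mathbf P\mathbf v$, so the posterior mean is $\mathbf C\mathbf P^\top z$ for some $z\in\mathbb R^N$. Its kriging extension is $E_X^*\mathbf C^{-1}\mathbf C\mathbf P^\top z=A^*z$.

Now let $u\in\operatorname{ran}A^*$, and put $w=u-u^\dagger$ and $\phi=u^\dagger-\sum_i(Au^\dagger)_ib_i$. Then $A\phi=0$, and (13) gives $\|\phi-u^\dagger\|_r\le C\ell^{2-r}$. By (14),

$$-\langle w,\phi\rangle_{\mathcal H}=\langle u^\dagger,\phi\rangle_{\mathcal H}\ge\|u^\dagger\|_{\mathcal H}^2-C\ell^2\ge c.$$

Using $\|\phi\|_{2s-2}\le C\ell^{4-2s}$ gives $\|w\|_2\ge c\ell^{2s-4}$, which proves part 2.

Using $\|\phi\|_s\le C\ell^{2-s}$ instead gives $\|w\|_{\mathcal H}\ge c\ell^{s-2}$. In part 1 we conclude that

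$$c\ell^{2s-4}\le\|w\|_{\mathcal H}^2=\|u\|_{\mathcal H}^2-\|u^\dagger\|_{\mathcal H}^2-2\int g^\dagger w\le2\|g^\dagger\|_\infty\|w\|_{L^1}.\qquad\square$$
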